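# Wasserstein Barycenters Are Continuous in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous barycenter solvers return a density where other solvers return a point cloud. Guarantees for approximating the true barycenter are usually stated in Wasserstein distance or objective value, and neither distinguishes the two kinds of output. We show that the density itself can be recovered. In every dimension, the barycenter of finitely many absolutely continuous measures depends continuously on them in total variation. No smoothness, density bounds or convexity of supports is needed. We then prove that the entropic and quadratic barycenters of Li, Genevay, Yurochkin and Solomon converge to the true barycenter in total variation, even when the inputs are perturbed and the dual problem is solved inexactly. As a consequence, the barycenter density can be estimated consistently from samples for all absolutely continuous inputs with finite second moments.

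## 1 Introduction

An average of probability distributions is often needed as a distribution in its own right. After merging posteriors computed on separate shards of data, for instance, one wants probabilities of events and regions of high density. Total variation controls the probabilities of all events at once. The Wasserstein distance does not: a point cloud can be arbitrarily close to a density in Wasserstein distance while being singular to it.

Li, Genevay, Yurochkin and Solomon [LGYS20] proposed to approximate the Wasserstein barycenter without discretizing it. They regularize each transport plan relative to a fixed support measure, solve a dual problem from samples, and read a continuous distribution off the potentials. Does this distribution approximate the *density* of the barycenter?

Behind this lies a question of well-posedness. Samples determine the input densities only approximately, so one needs to know whether inputs that are close in $L^1$ have barycenters that are close in $L^1$. There is reason for doubt. The density depends on second derivatives of the solution of a system of Monge–Ampère equations with a free boundary. The formal linearization of this dependence is a singular integral operator, which in general is unbounded on $L^1$.

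**Contributions.** We answer both questions positively.

- The barycenter map is continuous from $L^1$ to $L^1$, and the Jacobians of its transport maps are continuous in measure (Theorem 1).
- Both regularized barycenters of [LGYS20] converge in $L^1$ when the regularization and the input error vanish, at any relative speed. An explicit amount of optimization error is allowed. In the entropic case, the distribution generated by the gradient map also converges (Theorem 2).
- The barycenter density has a universally consistent estimator (Corollary 3).

**Related Work.** Existence, uniqueness and absolute continuity of barycenters come from [AC11], building on [GS98]; see [BP26] for integrability of the density. Stability is known in Wasserstein distance, qualitatively [LL17] and quantitatively [CDM24]. Recent estimation rates for smooth inputs use the same metric [LZC26]. Stability in strong norms is known at a fixed positive regularization [CEK21, Chi23]. Vanishing penalties on the barycenter alone are studied in [BCP19], and [Chi23] bounds the bias of penalized plans in objective value.

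The closest result we know is due to De Philippis and Figalli [DF13]. They prove strong Sobolev stability of a single transport map between densities bounded above and below, with a convex target. Their argument compares solutions of a scalar Monge–Ampère equation. For barycenters the target is unknown, and the equation is a system.

Several of our tools adapt earlier ideas. The approximation of transport by a linear elliptic equation follows Goldman and Otto [GO20]. The stopping time and gluing construction is modeled on David and Semmes [DS91]. An integral bound in Appendix B uses Minty's change of variables as in [CPT23]. The Gaussian and parabolic profiles in Theorem 2 are familiar from two-marginal problems with regular data [Pal24, GGM24].

## 2 Background on Optimal Transport

Fix weights $\lambda_1,\dots,\lambda_n>0$ with sum one. Let $c(x,y)=\frac12|x-y|^2$, and let $W$ be the corresponding transport cost. Write $\mathcal P$ for the probability densities on $\mathbb R^d$ with finite second moment. We identify densities with measures, so $\|\cdot\|_1$ gives twice the total variation distance.

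For $\mu=(\mu_1,\dots,\mu_n)\in\mathcal P^n$, the barycenter $\nu=\nu(\mu)$ minimizes $\sum_i\lambda_iW(\mu_i,\nu)$. We use the following facts from [GS98, AC11].

- The barycenter is unique and belongs to $\mathcal P$.
- It is the law of $\bar x=\sum_i\lambda_ix_i$ under the unique coupling $\gamma$ of the inputs that maximizes $\int|\bar x|^2\,d\gamma$.
- Under $\gamma$, each $x_i$ determines the other coordinates, and $x_i=S_i(\bar x)$, where $S_i$ is the optimal map from $\nu$ to $\mu_i$.

The map $S_i$ is the gradient of a convex function. Its approximate Jacobian $A_i$ is the Alexandrov Hessian of that function. By [McC97], for $\nu$-a.e. $y$ this matrix is positive definite and
$$\nu(y)=\mu_i(S_i(y))\det A_i(y).\tag{1}$$
We set $A_i=I$ at all other points.

**Regularization.** Let $\mathcal X$ be compact and convex with nonempty interior. Let the support measure $\eta$ have a continuous positive density on $\mathcal X$. For inputs supported in $\mathcal X$, the problem of [LGYS20] is to minimize
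$$J(\pi)=\sum_i\lambda_i\Big(\int c\,d\pi_i+\iint R(H_i)\,d\mu_i\,d\eta\Big),\qquad d\pi_i=H_i\,d\mu_i\,d\eta,\tag{2}$$
over plans $\pi_i$ with first marginals $\mu_i$ and a common second marginal. The two regularizers, and the length scales at which they blur the plans, are
$$\begin{array}{lll}\text{entropic:}&R(t)=\varepsilon(t\log t-t),&\ell=\varepsilon^{1/2},\\ \text{quadratic:}&R(t)=\tfrac\varepsilon2t^2,&\ell=\varepsilon^{1/(d+2)},\end{array}$$
for $t\ge0$. The minimizer is unique by strict convexity. Its common second marginal is the regularized barycenter $\nu_\varepsilon(\mu)$.

By [LGYS20], $\min J$ equals the supremum of
$$\sum_i\lambda_i\Big(\int f_i\,d\mu_i-\iint R^*\big(f_i(x)+g_i(y)-c(x,y)\big)\,d\mu_i\,d\eta\Big)\tag{3}$$
over continuous potentials with $\sum_i\lambda_ig_i=0$. Such potentials define plans through $H_i=(R^*)'(f_i\oplus g_i-c)$. Their *gap* is $\min J$ minus (3).

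We call the potentials *normalized* if $\int H_i(x,y)\,d\eta(y)=1$ for all $x$ and $i$. This says that $f_i$ is optimal given $g_i$, so normalizing never increases the gap.

## 3 Wasserstein Barycenters in Total Variation

A superscript $k$ marks objects associated with inputs $\mu^k$. In particular, $\nu^k=\nu(\mu^k)$.

### 3.1 Stability of the unregularized barycenter

**Theorem 1.** *Let $\mu^k,\mu\in\mathcal P^n$, and suppose $\|\mu_i^k-\mu_i\|_1\to0$ for every $i$. Then*
$$\|\nu(\mu^k)-\nu(\mu)\|_1\to0.$$
*Moreover, $A_i^k\to A_i$ in $\nu$-measure for every $i$.*

The proof is in Appendix A. Near a typical point, the limiting potentials are almost quadratic. The perturbed potentials inherit this property at one small scale, and we must carry it down to all smaller scales. Each change of scale may alter the approximating Hessians slightly. With only $L^1$ control of the inputs, these alterations need not be summable. We stop wherever they have accumulated and glue the stopped approximations together. Plancherel's identity then shows that we stopped on a small set.

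**Remark.** If in addition $\mu_1^k\to\mu_1$ in $L^q$ for some $1<q<\infty$, then $\nu^k\to\nu$ in $L^q$. Indeed, (1) and the bound $A_1^k\le I/\lambda_1$ from Appendix A give
$$\int_{\{\nu^k>M\}}(\nu^k)^q\le\lambda_1^{-d(q-1)}\int_{\{\mu_1^k>\lambda_1^dM\}}(\mu_1^k)^q,$$
which is uniformly small for large $M$.

### 3.2 Convergence of the regularized barycenter

Put $q_{i,y}(z)=\frac12z\cdot A_i(y)z$. Define a probability density $K_{i,y}$ on $\mathbb R^d$ by
$$K_{i,y}\propto e^{-q_{i,y}}\quad\text{(entropic)},\qquad K_{i,y}=\eta(y)\,(b_{i,y}-q_{i,y})_+\quad\text{(quadratic)},$$
where the constant $b_{i,y}$ makes the mass one.

**Theorem 2.** *Let $\mu^k,\mu\in\mathcal P^n$ be supported in $\mathcal X$, with $\|\mu_i^k-\mu_i\|_1\to0$, and let $0<\varepsilon_k\to0$. In the entropic case, assume also that $\sup_{i,k}\|\mu_i^k\|_q<\infty$ for some $q>1$. Let $\pi_i^k$ be either the optimal plans of (2), or the plans of normalized potentials with gap $o(\ell_k^2)$. Then, for every $i$:*

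*(a) The second marginal of $\pi_i^k$ converges to $\nu(\mu)$ in $L^1$. In particular,*
$$\|\nu_{\varepsilon_k}(\mu^k)-\nu(\mu)\|_1\to0.$$

*(b) Write $\pi_i^k$ as the law of $(S_i^k(Y),Y+\ell_kZ)$ with $Y\sim\nu^k$. The joint density of $(Y,Z)$ converges in $L^1$ to $\nu(y)K_{i,y}(z)$.*

*(c) In the entropic case, for potentials as above, $(\mathrm{id}-\nabla f_i^k)_\#\mu_i^k\to\nu(\mu)$ in $L^1$.*

The proof is in Appendix B. Part (a) concerns the distribution that [LGYS20] recover by numerical integration or MCMC. Part (c) covers both their gradient map and their barycentric projection, which coincide for normalized entropic potentials.

**Remark.** Since the inputs may vary with $k$, the convergence $\nu_\varepsilon\to\nu$ is uniform on $L^1$-compact families of inputs (bounded in some $L^q$, $q>1$, in the entropic case). By Theorem 1, the barycenters of such a family form an $L^1$-compact set. Both statements apply to densities on $\mathcal X$ with a common bound on their $BV$ norms.

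### 3.3 Recovering the barycenter from samples

Take i.i.d. samples $X_{i,1},\dots,X_{i,N}$ from each $\mu_i$. Given the data, let $\hat\mu_i$ be the law of $(1-b_N)X_{i,j}+b_NU$. Here $j$ is uniform on $\{1,\dots,N\}$, and $U$ is independent and uniform on $\mathcal X$. Sampling from $\hat\mu_i$ thus amounts to jittering a stored point.

**Corollary 3.** *Suppose $b_N\to0$ and $Nb_N^d\to\infty$. For every $\mu\in\mathcal P^n$,*
$$\|\nu(\hat\mu)-\nu(\mu)\|_1\to0\quad\text{almost surely}.$$
*If the inputs are supported in $\mathcal X$, and are square integrable in the entropic case, then the conclusions of Theorem 2 hold in probability for $\hat\mu$ and any $\varepsilon_N\to0$.*

*Proof.* Devroye's theorem [Dev83] states that, for every density and every probability kernel, these bandwidth conditions give almost sure $L^1$ convergence of the kernel density estimator. The density $\hat\mu_i$ is such an estimator followed by a dilation tending to the identity. So Theorem 1 and the quadratic case of Theorem 2 apply almost surely.

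For the entropic case, note that
$$\|\mathbb E\hat\mu_i\|_2\le(1-b_N)^{-d/2}\|\mu_i\|_2,\qquad \mathbb E\|\hat\mu_i-\mathbb E\hat\mu_i\|_2^2\le(Nb_N^d|\mathcal X|)^{-1}.$$
Every subsequence therefore has a further subsequence along which $\hat\mu$ is almost surely bounded in $L^2$. Theorem 2 applies along it. ∎

## 4 Examples

Two examples with $n=2$ and equal weights show the limits of Theorem 1.

**Absolute continuity cannot be dropped.** Let $s$ be uniform on $[0,1]$. Let $\mu_1$ be the law of $(s,s^2)$, and let $\mu_2^k$ be the law of $(s^a,s^{2a})$ with $a=1+1/k$. Then $\mu_2^k\to\mu_1$ in total variation. The coupling through $s$ is monotone in both coordinates, so it is the unique optimal coupling. Its midpoints lie strictly above the parabola almost surely. Every $\nu^k$ is therefore singular to the limiting barycenter $\mu_1$.

**There is no uniform modulus, even for bounded densities on the line.** Let $\mu_1$ consist of $2m$ adjacent blocks in $[0,1]$, each of mass $1/(2m)$, with heights alternating between $2$ and $2/3$. Obtain $\mu_2$ by moving the first block to the right end. Then $\|\mu_1-\mu_2\|_1=1/m$.

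The derivatives of the two quantile functions alternate between $1/2$ and $3/2$ in opposite phase. Barycenters on the line average quantile functions, so $\nu(\mu_1,\mu_2)$ is uniform on an interval of length one. Its $L^1$ distance from $\nu(\mu_1,\mu_1)=\mu_1$ is at least $1/2$.

## 5 Conclusion

Computing the density of a Wasserstein barycenter is a well-posed problem in total variation, and the continuous regularized formulation approximates it consistently. No finitely supported approximation can do so.

Our results give no rate, and the second example shows that a general stability rate would need further assumptions. We have not shown that a particular training procedure reaches the gap required in Theorem 2. We also leave open part (c) for quadratic regularization, and Theorem 1 when only some of the inputs have densities.

## Appendix A: Proof of Theorem 1

Until Section A.5, the inputs are supported in a fixed compact convex set $\mathcal X$.

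### A.1 Potentials

The coupling $\gamma$ is optimal for the cost
$$\tfrac12\sum_i\lambda_i|x_i|^2-\tfrac12|\bar x|^2=\tfrac14\sum_{i,j}\lambda_i\lambda_j|x_i-x_j|^2.$$
Kantorovich duality on $\mathcal X^n$ gives continuous optimal potentials $\lambda_iu_i$, bounded in terms of $\mathcal X$ and $\lambda$. Extend $u_i$ to $\mathbb R^d$ by composing with the nearest-point projection onto $\mathcal X$. The projection does not increase the cost, so the dual constraint still holds.

Let $\psi_i$ be the convex envelope of $\frac12|\cdot|^2-u_i$. Then $|\psi_i-\frac12|\cdot|^2|\le C(\mathcal X,\lambda)$, and
$$\sum_i\lambda_i\psi_i(x_i)\ge\tfrac12|\bar x|^2\quad\text{on }(\mathbb R^d)^n,\quad\text{with equality on }\operatorname{supp}\gamma.\tag{A.1}$$
Taking envelopes preserves the inequality because its right side is convex in each variable.

For $x\in\operatorname{supp}\gamma$, varying one coordinate in (A.1) gives
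$$\psi_i(x')\ge\psi_i(x_i)+\bar x\cdot(x'-x_i)+\tfrac{\lambda_i}2|x'-x_i|^2.$$
Let $\varphi_i=\psi_i^*$ and $\Gamma=\operatorname{supp}\nu$. Conjugating this inequality shows that $\varphi_i$ is differentiable on $\Gamma$ with gradient $S_i$, and that
$$0\le E_i(y,z):=\varphi_i(y+z)-\varphi_i(y)-S_i(y)\cdot z\le\frac{|z|^2}{2\lambda_i}\qquad(y\in\Gamma).\tag{A.2}$$
In particular, $A_i\le I/\lambda_i$. Conjugating (A.1) gives
$$\sum_i\lambda_i\varphi_i\le\tfrac12|\cdot|^2,\quad\text{with equality on }\Gamma.\tag{A.3}$$

### A.2 Passing from one scale to the next

A *model* is a tuple $p=(p_1,\dots,p_n)$ of strictly convex quadratic polynomials with $\sum_i\lambda_ip_i=\frac12|\cdot|^2$. It is *$\Lambda$-elliptic* if $D^2p_i\ge I/\Lambda$ for all $i$. The upper bound $D^2p_i\le I/\lambda_i$ is automatic. Constants $C$ in Sections A.2 and A.3 depend only on $d,\lambda,\Lambda$.

Fix numbers $a_1,\dots,a_n>0$, which stand for local values of the input densities. For a model $p$, put $w_i=(\psi_i-p_i^*)\circ\nabla p_i$ and define
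$$\operatorname{mis}(p)=\max_{i,j}\Big|\log\frac{a_i\det D^2p_i}{a_j\det D^2p_j}\Big|,$$
$$e(p;y,r)=r^{-2}\sum_i\big(\operatorname{avg}_{B_r(y)}w_i^2\big)^{1/2}+\operatorname{mis}(p),$$
$$\operatorname{osc}(p;y,r)=\max_i\ \operatorname{avg}_{\nabla p_i(B_r(y))}|\mu_i/a_i-1|.$$
Here $\operatorname{avg}$ denotes the Lebesgue average.

These quantities and (A.1) are preserved by the substitution $x_i=x_i^0+r\xi_i$, where $x_i^0=\nabla p_i(y)$, provided $\psi_i$ is replaced by
$$r^{-2}\big[\psi_i(x_i^0+r\xi_i)-p_i^*(x_i^0)-ry\cdot\xi_i\big].$$
We may also multiply $\gamma$ and all the $a_i$ by one constant, since the total mass plays no role in Sections A.2 and A.3. So we can always arrange that $y=0$, $r=1$ and each $p_i$ is homogeneous.

**Lemma A.1.** *There is a nondecreasing function $\varpi(\omega)\ge\omega$, depending only on $d,\lambda,\Lambda$ and tending to zero with $\omega$, with the following property. If $p$ is $\Lambda$-elliptic and $e(p;y,r)\le\omega$ with $\omega$ small, then for all $z\in B_{3r/4}(y)$,*
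$$|w_i(z)|+|\varphi_i(z)-p_i(z)|\le\varpi r^2,$$
$$\partial\psi_i(\nabla p_i(z))\subset B_{\varpi r}(z),\qquad\partial\varphi_i(z)\subset\nabla p_i(B_{\varpi r}(z)).$$

*Proof.* Normalize, and consider a sequence with $e\to0$ along which the matrices $D^2p_i$ converge. Convex functions that converge in $L^2$ on an open convex set converge locally uniformly there. When the limit is smooth, so do their subgradients. This gives the assertions about $w_i$ and $\partial\psi_i$.

For $|z|\le3/4$, the concave function $x\mapsto x\cdot z-\psi_i(x)$ is uniformly close, near $\nabla p_i(z)$, to a uniformly concave quadratic maximized at $\nabla p_i(z)$. By concavity, all its global maximizers approach that point, and its maximum approaches $p_i(z)$. ∎

**Lemma A.2.** *There are $\theta\in(0,\frac1{10}]$ and $\omega_0>0$, depending only on $d,\lambda,\Lambda$, with the following property. Suppose $p$ is $\Lambda$-elliptic, $0<\omega\le\omega_0$, and*
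$$e(p;y,r)\le\omega,\qquad\operatorname{osc}(p;y,r)\le\omega^2.$$
*Then there is a model $p'$ with $e(p';y,\theta r)\le\omega$ and $|p'-p|\le C\omega r^2$ on $B_r(y)$.*

*Proof.* Normalize so that $p_i(z)=\frac12z\cdot M_iz$ and $a_1\det M_1=1$. In the coordinates $z_i=M_i^{-1}x_i$, the marginals of $\gamma$ are $m_i(z)=\mu_i(M_iz)\det M_i$. With $\bar m_i=a_i\det M_i$, the hypotheses give
$$\|w_i\|_{L^2(B_1)}+|\bar m_i-1|\le C\omega,\qquad\|m_i-\bar m_i\|_{L^1(B_1)}\le C\omega^2.\tag{A.4}$$

Put $\bar z=\sum_i\lambda_iM_iz_i$ and $Q=\frac12\sum_i\lambda_i(z_i-\bar z)\cdot M_i(z_i-\bar z)$. Since $\sum_i\lambda_iM_i=I$, inequality (A.1) reads $\sum_i\lambda_iw_i(z_i)\ge-Q$. Taking all $z_i$ equal gives $\sum_i\lambda_iw_i\ge0$ everywhere. Moreover, $\gamma$-a.e.,
$$\sum_i\lambda_iw_i(z_i)=-Q,\qquad\bar z-z_i=M_i^{-1}\nabla w_i(z_i).\tag{A.5}$$

By Lemma A.1, $|w_i|+|\nabla w_i|\le C\varpi$ on $B_{3/4}$. The same lemma shows that, on $\operatorname{supp}\gamma$, if one of $z_1,\dots,z_n,\bar z$ lies in $B_{2/3}$, then all of them lie within $2\varpi$ of it.

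*Step 1: an energy estimate.* Take a smooth cutoff $0\le\chi\le1$ that equals one on $B_{1/2}$ and is supported in $B_{2/3}$. Put $\bar\chi=\max_j\chi(z_j)$. By (A.5),
$$\int\bar\chi^2Q\,d\gamma=-\sum_i\lambda_i\int\chi^2w_im_i\,dz-\sum_i\lambda_i\int\big(\bar\chi^2-\chi(z_i)^2\big)w_i(z_i)\,d\gamma.$$
Since $\sum_i\lambda_iw_i\ge0$, the first term is at most $\sum_i\lambda_i\int\chi^2|w_i||m_i-1|\le C\omega^2$.

For the second term, use $|\bar\chi^2-\chi(z_i)^2|\le C\bar\chi\sqrt Q$ and $\int_{B_{3/4}}w_i^2m_i\le C\omega^2$. By Cauchy–Schwarz, it is at most $C\omega(\int\bar\chi^2Q\,d\gamma)^{1/2}$. Hence
$$\int\bar\chi^2Q\,d\gamma\le C\omega^2,\qquad\int_{B_{1/2}}|\nabla w_i|^2\,dz\le C\omega^2.\tag{A.6}$$
In the second bound we removed the weight $m_i$ using (A.4) and the bound on $|\nabla w_i|$.

*Step 2: linearization.* Fix $\xi\in C_c^\infty(B_{1/3})$. Expand $\xi(\bar z)$ about $z_i$. The remainder is at most $C_\xi\bar\chi^2Q$, so (A.4)–(A.6) give, for every $i$,
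$$\int\xi(\bar z)\,d\gamma=\bar m_i\int\xi+\int\nabla\xi\cdot M_i^{-1}\nabla w_i+O_\xi(\omega^2).$$
The same estimates give
$$\int\xi\sum_i\lambda_iw_i=\sum_i\lambda_i\int\big(\xi(z_i)-\xi(\bar z)\big)w_i(z_i)\,d\gamma-\int\xi(\bar z)Q\,d\gamma+O_\xi(\omega^2)=O_\xi(\omega^2).$$

*Step 3: compactness.* Suppose the lemma fails along a sequence with $\omega\to0$, for the constants chosen below. Along a subsequence, $M_i$ converges, $(\bar m_i-1)/\omega\to\kappa_i$, and $w_i/\omega\to v_i$ weakly in $H^1(B_{1/2})$ and strongly in $L^2(B_{1/2})$. Write $L_i=\operatorname{tr}(M_i^{-1}D^2\,\cdot\,)$ with the limiting matrices. By Step 2, in $B_{1/3}$,
$$\sum_i\lambda_iv_i=0,\qquad\kappa_i-L_iv_i\ \text{ does not depend on }i.\tag{A.7}$$

Thus, for all test functions with $\sum_i\lambda_i\xi_i=0$,
$$\sum_i\lambda_i\int\big(\nabla\xi_i\cdot M_i^{-1}\nabla v_i+\kappa_i\xi_i\big)=0.$$
This is a coercive system with constant coefficients, for a function with values in the hyperplane $\sum_i\lambda_iv_i=0$. The usual interior estimates give $\|v\|_{C^3(B_{1/4})}\le C$.

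Let $P_i$ be the second-order Taylor polynomial of $v_i$ at zero, and set $p_i'=p_i-\omega P_i$. For small $\omega$ this is a model, and $|p'-p|\le C\omega$ on $B_1$. We have
$$\log(a_i\det D^2p_i')=\omega(\kappa_i-L_iP_i)+o(\omega),$$
so $\operatorname{mis}(p')=o(\omega)$ by (A.7). Also, on $B_1$,
$$(\psi_i-p_i'^*)(M_iz)=w_i(z)-\omega P_i(z)+O(\omega^2).$$
The set $\nabla p_i'(B_\theta)$ is eventually contained in $M_iB_{2\theta}$ and has comparable volume. Since $|v_i-P_i|\le C\theta^3$ on $B_{2\theta}$, we obtain $\limsup e(p';0,\theta)/\omega\le C\theta$. Choosing $\theta$ with $C\theta<1$ gives a contradiction. ∎

### A.3 Controlling all scales at most points

**Proposition A.3.** *For every $\Lambda$ and $\sigma\in(0,1)$ there is $\delta>0$ with the following property. Suppose $p$ is $\Lambda$-elliptic, with $M_i=D^2p_i$, and*
$$e(p;y_0,8r)+\operatorname{osc}(p;y_0,8r)\le\delta.$$
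*Then every $y\in B_r(y_0)$ outside a set of measure at most $\sigma|B_r|$ belongs to $\Gamma$ and satisfies*
$$\nu(y)\ge(1-\sigma)a_1\det M_1,$$
$$|E_i(y,z)-\tfrac12z\cdot M_iz|\le\sigma|z|^2\quad\text{for all }i\text{ and all }|z|\le r/2.$$

*Proof.* Normalize so that $y_0=0$ and $r=1$. Apply Lemmas A.1 and A.2 with ellipticity $2\Lambda$. We choose $t>0$ small, then $\omega$ small in terms of $t$, and put $\delta=\omega^3$. Write $\varpi=\varpi(\omega)$ and $r_j=\theta^j$. Exceptional sets are measured by outer measure.

For each $y\in B_4$, start with $p^{y,0}=p$. Suppose $p^{y,j}$ has been defined, with $e(p^{y,j};y,r_j)\le\omega$. Stop if either

1. $\operatorname{osc}(p^{y,j};y,r_j)>\omega^2$, or
2. $|D^2p^{y,j}-D^2p|>t$.

Otherwise, obtain $p^{y,j+1}$ from Lemma A.2. By the choice of $\delta$, the bound on $e$ holds at $j=0$ and we do not stop there.

Let $s(y)=r_j$ if the construction stops at index $j$, and let $s(y)=0$ if it never stops. Then $s\le1/10$. Every model constructed has Hessians within $t+C\omega\le2t$ of those of $p$, so it is $2\Lambda$-elliptic.

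*Step 1: few points stop by rule 1.* Suppose $y$ stops by rule 1 at index $j$. Put $s=s(y)$ and $\Omega_i(y)=\nabla p_i^{y,j}(B_s(y))$. Lemma A.2 gives $\Omega_i(y)\subset\nabla p_i^{y,j-1}(B_{2s}(y))$. Lemma A.1 at scale $r_{j-1}$ then gives
$$\partial\psi_i(\Omega_i(y))\subset B_{3s}(y).$$
Hence $\Omega_i(y)\subset\partial\varphi_i(B_5)\subset\nabla p_i(B_8)$, by Lemma A.1 on $B_8$.

By Vitali's lemma, choose such points $y_\alpha$ so that the balls $B_{3s(y_\alpha)}(y_\alpha)$ are disjoint and their fivefold enlargements cover all points stopped by rule 1. For each $i$, the sets $\Omega_i(y_\alpha)$ are then disjoint. Rule 1 implies
$$\omega^2\sum_\alpha s(y_\alpha)^d\le C\sum_i\int_{\nabla p_i(B_8)}|\mu_i/a_i-1|\le C\delta.$$
The points stopped by rule 1 therefore have measure at most $C\omega$.

*Step 2: gluing the models.* Fix $\tau\in(0,1/10)$ and define
$$\rho(y)=\tau+\inf_{y'\in B_4}\big(s(y')+|y-y'|\big).$$
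This function is 1-Lipschitz, and $\tau\le\rho\le1/5$ on $B_4$.

Given $y\in B_3$, choose $y'\in B_4$ with $s(y')+|y-y'|\le\rho(y)$. Choose the largest $j$ with $\frac34r_j\ge2\rho(y)$. Since $r_j>s(y')$, the model $P^y=p^{y',j}$ is defined. By construction and Lemma A.1,
$$|D^2P^y-D^2p|\le2t,\qquad\operatorname{mis}(P^y)\le\omega,\qquad|P^y-\varphi|\le C\varpi\rho(y)^2\ \text{ on }B_{\rho(y)}(y).\tag{A.8}$$

Take a maximal family of points $y_\alpha\in B_3$ for which the balls $B_{\rho(y_\alpha)/20}(y_\alpha)$ are disjoint. The concentric balls of radius $\rho(y_\alpha)/4$ cover $B_3$. Those of radius $\rho(y_\alpha)/2$ have bounded overlap, and on each of them $\rho$ is comparable to $\rho(y_\alpha)$. So there is a smooth partition of unity $(\chi_\alpha)$ on $B_3$, subordinate to the latter balls, with $|D^m\chi_\alpha|\le C\rho^{-m}$ for $m\le2$. Define
$$u_i=\sum_\alpha\chi_\alpha P_i^{y_\alpha}-p_i.$$
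Then, on $B_3$,
$$\sum_i\lambda_iu_i=0,\qquad|p+u-\varphi|\le C\varpi\rho^2.\tag{A.9}$$

If $x$ lies in the supports of both $\chi_\alpha$ and $\chi_\beta$, then (A.8) bounds $P^{y_\alpha}-P^{y_\beta}$ by $C\varpi\rho(x)^2$ on $B_{\rho(x)/3}(x)$. This difference is quadratic, so its derivatives of order $m$ at $x$ are at most $C\varpi\rho(x)^{2-m}$. It follows that
$$|D^2(p+u)-D^2P^{y_\alpha}|\le C\varpi\quad\text{on }B_3\cap\operatorname{supp}\chi_\alpha.$$

In particular, $|D^2u|\le3t$. Also, at each point of $B_3$, the numbers $\log(a_i\det(M_i+D^2u_i))$ agree to within $C\varpi$. Expand the logarithms and use $\operatorname{mis}(p)\le\delta$. With $L_i=\operatorname{tr}(M_i^{-1}D^2\,\cdot\,)$, we get
$$|L_iu_i-L_1u_1|\le Ct|D^2u|+C\varpi\quad\text{on }B_3.\tag{A.10}$$
Finally, $|u|\le C\varpi$ by (A.9) and Lemma A.1 on $B_8$. Interpolating with the bound on $D^2u$ gives $|\nabla u|\le C\sqrt\varpi$ on $B_{5/2}$.

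*Step 3: the glued Hessian is small in $L^2$.* Let $U$ be smooth and compactly supported, with $\sum_i\lambda_iU_i=0$. Put $\beta_i(\xi)=\xi\cdot M_i^{-1}\xi$. The Fourier transforms satisfy
$$\sum_i\lambda_i\beta_i|\hat U_i|^2=\sum_i\lambda_i\big(\beta_i\hat U_i-\beta_1\hat U_1\big)\overline{\hat U_i}.$$
Since $\beta_i\ge\lambda_i|\xi|^2$, Plancherel's identity gives
$$\|D^2U\|_2\le C\sum_i\|L_iU_i-L_1U_1\|_2.$$

Apply this to $U=\chi u$, where the cutoff $\chi$ equals one on $B_2$ and is supported in $B_{5/2}$. We have $D^2U=\chi D^2u+O(\sqrt\varpi)$. So (A.10) yields
$$\|D^2U\|_2\le Ct\|D^2U\|_2+C\sqrt\varpi.$$
For small $t$ the first term on the right can be absorbed, and
$$\int_{B_2}|D^2u|^2\le C\varpi,\quad\text{uniformly in }\tau.\tag{A.11}$$

*Step 4: few points stop by rule 2.* Suppose $y\in B_1$ stops by rule 2 at index $j$, with $s=s(y)\ge\tau$. On $B_{s/2}(y)$ we have $\rho\le3s$. So (A.9) and Lemma A.1 give
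$$|u-(p^{y,j}-p)|\le C\varpi s^2\quad\text{on }B_{s/2}(y).$$
Integrate this difference against the second derivatives of a standard mollifier on that ball. The resulting weighted average of $D^2u$ is within $C\varpi$ of $D^2p^{y,j}-D^2p$, whose norm exceeds $t$. Hence
$$\operatorname{avg}_{B_{s/2}(y)}|D^2u|^2\ge t^2/C.$$
By Vitali's lemma and (A.11), these points have measure at most $C\varpi/t^2$. The stopping construction does not depend on $\tau$. Letting $\tau\downarrow0$ gives the same bound for all points of $B_1$ stopped by rule 2.

*Step 5: points that never stop.* Let $y\in B_1$ be a Lebesgue point of $\nu$ with $s(y)=0$. Lemma A.1 and the failure of rule 1 give, for every $j$,
$$\nu\big(B_{(1/2+\varpi)r_j}(y)\big)\ge\mu_1\big(\nabla p_1^{y,j}(B_{r_j/2}(y))\big)\ge(1-2^d\omega^2)\,a_1\det D^2p_1^{y,j}\,|B_{r_j/2}|.$$
If $\varpi\le t$, it follows that $\nu(y)\ge(1-Ct)a_1\det M_1$. In particular, $y\in\Gamma$.

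Given $0<|z|\le1/2$, take the largest $j$ with $\frac34r_j>|z|$. Lemma A.1 bounds $\varphi_i-p_i^{y,j}$ by $C\varpi|z|^2$ at $y$ and at $y+z$. It also bounds $S_i(y)-\nabla p_i^{y,j}(y)$ by $C\varpi|z|$. Thus $|E_i(y,z)-\frac12z\cdot M_iz|\le Ct|z|^2$.

To finish, choose $t$ with $Ct\le\sigma$, and then $\omega$ with $C\omega+C\varpi/t^2\le\sigma|B_1|$. ∎

### A.4 Compactly supported inputs

**Proposition A.4.** *Let $\mu^k\to\mu$ in $L^1$, with all supports in $\mathcal X$, and let $0<s_k\to0$. For $y\in\Gamma^k$, put*
$$\Delta^k(y)=\max_i\sup_{0<|z|\le s_k}|z|^{-2}\,\big|E_i^k(y,z)-\tfrac12z\cdot A_i(y)z\big|,$$
*and put $\Delta^k=\infty$ elsewhere. Then $\nu^k\to\nu$ in $L^1$, and $\Delta^k\to0$ in $\nu$-measure.*

Letting $z\to0$ in the definition of $\Delta^k$ shows that $A_i^k\to A_i$ in $\nu$-measure. So the proposition contains Theorem 1 for inputs supported in $\mathcal X$.

*Proof.* It suffices to argue along subsequences. By the uniform bound in Section A.1, we may assume that $\psi_i^k\to\psi_i$ locally uniformly and that $\gamma^k$ converges weakly. Relation (A.1) passes to the limit. Hence the limiting coupling is optimal, and the $\psi_i$ are potentials for $\mu$.

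By the theorems of Alexandrov and Lebesgue, $\nu$-a.e. $y_0$ has all of the following properties.

- It is a Lebesgue point of $\nu$ and of each $A_i$, with $\nu(y_0)>0$, and (1) holds there.
- Each $S_i(y_0)$ is a Lebesgue point of $\mu_i$.
- Each $\varphi_i$ is twice differentiable at $y_0$, and each $\psi_i$ is twice differentiable at $S_i(y_0)$.

Let $p_i$ be the second-order Taylor polynomial of $\varphi_i$ at such a point. Then $p_i^*$ is the Taylor polynomial of $\psi_i$ at $S_i(y_0)$. Since $\Gamma$ has density one at $y_0$, (A.3) shows that $p$ is a model. Put $a_i=\mu_i(S_i(y_0))$. By (1), $\operatorname{mis}(p)=0$. Therefore
$$e(p;y_0,8r)+\operatorname{osc}(p;y_0,8r)\to0\quad\text{as }r\to0.$$
For fixed $r$, the same quantities computed from $\psi^k$ and $\mu^k$ converge to those computed from $\psi$ and $\mu$.

Fix a small $\sigma>0$. Apply Proposition A.3 with $\sigma/2$, and use that $y_0$ is a Lebesgue point of each $A_i$. For every small ball $B=B_r(y_0)$, and all $k$ large depending on $B$, we have
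$$\nu^k\ge(1-\sigma)\nu(y_0),\qquad\Delta^k\le\sigma$$
on a subset of $B$ of measure at least $(1-\sigma)|B|$. For small $r$ we also have $\int_B|\nu-\nu(y_0)|\le\sigma\nu(y_0)|B|$. Hence
$$\int_{B\cap\{\Delta^k\le\sigma\}}\min(\nu,\nu^k)\ge(1-3\sigma)\nu(y_0)|B|\ge(1-4\sigma)\nu(B).$$

Vitali's covering theorem provides finitely many disjoint balls of this kind with total $\nu$-mass at least $1-\sigma$. So, for large $k$,
$$\int_{\{\Delta^k\le\sigma\}}\min(\nu,\nu^k)\ge1-5\sigma.$$
Both assertions follow. ∎

### A.5 General inputs

The couplings $\gamma^k$ are tight. Pass to a subsequence converging weakly to a coupling $\gamma'$ of the $\mu_i$. Let a subscript $L$ denote restriction to $B_L^n$, for large $L$. The boundary of this set is $\gamma'$-null, so $\gamma_L^k\to\gamma_L'$ weakly.

Restrictions of optimal couplings are optimal for their own marginals. On a compact set, optimality passes to weak limits, as in Section A.4. Thus every $\gamma'_L$ is optimal. As $L\to\infty$, its normalized marginals converge to the $\mu_i$ in the 2-Wasserstein distance, for which the optimal value is continuous. Hence $\gamma'$ is optimal, and $\gamma'=\gamma$.

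Since $x_i$ determines the other coordinates, the $i$-th marginals of $\gamma_L^k$ and $\gamma_L$ have the form $1_{F_k}\mu_i^k$ and $1_F\mu_i$. It follows that $1_{F_k}\mu_i\to1_F\mu_i$ weakly. These measures are dominated by $\mu_i$, so the convergence holds against bounded measurable functions. Testing with $1_F$ and $1_{F^c}$ gives $\mu_i(F_k\triangle F)\to0$. The restricted marginals therefore converge in $L^1$.

Proposition A.4 now applies to the normalized restrictions. Their optimal maps are restrictions of $S_i^k$ and $S_i$, so they have the same approximate Jacobians almost everywhere on the retained mass. The discarded mass is at most $\sum_i\mu_i^k(B_L^c)$, which tends to zero as $L\to\infty$, uniformly in $k$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We pass to subsequences freely and write $\ell=\ell_k\le1$. The objects $\psi_i^k,\varphi_i^k,S_i^k,E_i^k$ belong to the unregularized problem for $\mu^k$. For $y\in\Gamma^k$, put
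$$V_{i,y}^k(z)=\ell^{-2}E_i^k(y,\ell z),\qquad\eta_y^k(z)=\eta(y+\ell z).$$
The function $V_{i,y}^k$ is convex, and $0\le V_{i,y}^k\le|z|^2/(2\lambda_i)$ by (A.2).

Apply Proposition A.4 with $s_k=\sqrt{\ell_k}$. We may assume that, for $\nu$-a.e. $y$,
$$\nu^k(y)\to\nu(y),\quad A_i^k(y)\to A_i(y),\quad V_{i,y}^k\to q_{i,y},\quad\eta_y^k\to\eta(y),\tag{B.1}$$
with the last two limits locally uniform in $z$.

We use two elementary facts. First, if $u_k\to u$ $\nu$-a.e. and $\sup_k\|u_k\|_{L^2(\nu^k)}<\infty$, then $\int u_k\,d\nu^k\to\int u\,d\nu$. This follows by truncation from $\nu^k\to\nu$ in $L^1$. Second, continuity of translations gives, for every $G\in L^1(\mathbb R^{2d})$,
$$\iint|G(y\pm\ell z,z)-G(y,z)|\,dy\,dz\to0.\tag{B.2}$$

**Step 1: rescaling the objective.** The map $S_i^k$ is invertible almost everywhere. So every absolutely continuous plan with first marginal $\mu_i^k$ is the law of $(S_i^k(Y),Y+\ell Z)$, where $Y\sim\nu^k$ and $Z$ has a conditional density $h_{i,Y}$.

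Write $D_i^k(x,y)=\psi_i^k(x)+\varphi_i^k(y)-x\cdot y\ge0$. Then
$$c(x,y)=D_i^k(x,y)+\big(\tfrac12|x|^2-\psi_i^k(x)\big)+\big(\tfrac12|y|^2-\varphi_i^k(y)\big),$$
and $D_i^k(S_i^k(y),y+\ell z)=\ell^2V_{i,y}^k(z)$. The density of the plan relative to $\mu_i^k\otimes\eta$ is $h_{i,y}/(\ell^d\eta_y^k)$.

For an admissible tuple with common second marginal $\nu'$, the objective (2) therefore equals $\ell^2\mathcal J^k$ plus a term independent of the plans, where
$$\mathcal J^k=\ell^{-2}\int\bar g^k\,d\nu'+\sum_i\lambda_i\int F_{i,y}^k(h_{i,y})\,d\nu^k(y).$$
Here $\bar g^k=\frac12|\cdot|^2-\sum_i\lambda_i\varphi_i^k$, which is nonnegative by (A.3), and
$$F_{i,y}^k(h)=\int V_{i,y}^k\,h+\begin{cases}\int h\log(h/\eta_y^k)&\text{(entropic)},\\[2pt] \int h^2/(2\eta_y^k)&\text{(quadratic)}.\end{cases}$$
The density $h$ must vanish where $y+\ell z\notin\mathcal X$.

Define $F_{i,y}$ in the same way on all of $\mathbb R^d$, using $q_{i,y}$ and $\eta(y)$. Its minimizer among probability densities is $K_{i,y}$. Call the minimum $m_i(y)$.

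**Step 2: the pointwise minima converge.** Let $m_i^k(y)$ be the minimum of $F_{i,y}^k$, and let $K_{i,y}^k$ be the minimizer. In the entropic case it is proportional to $\eta_y^ke^{-V_{i,y}^k}$. In the quadratic case it has the form $\eta_y^k(b-V_{i,y}^k)_+$.

By convexity and (B.1), $V_{i,y}^k(z)\ge|z|-C(y)$ for large $k$. Dominated convergence then gives, for $\nu$-a.e. $y$,
$$m_i^k(y)\to m_i(y),\qquad\|K_{i,y}^k-K_{i,y}\|_1\to0.$$
In the quadratic case the constants $b$ converge, so the supports of $K_{i,y}^k$ remain bounded for each such $y$.

We claim that $m_i^k$ is bounded in $L^2(\nu^k)$. Testing $F_{i,y}^k$ with the uniform density on $\mathcal X-y$ gives $m_i^k\le C$. In the quadratic case, $m_i^k\ge0$. In the entropic case,
$$m_i^k(y)\ge-C-\log\zeta(S_i^k(y)),\qquad\zeta(x)=\ell^{-d}\int_{\mathcal X}e^{-D_i^k(x,y')/\ell^2}\,dy'.$$
For fixed $s$, the function $x\mapsto D_i^k(x,s-x)$ is nonnegative and 2-strongly convex. Integrating first in $x$ and then in $s=x+y'$ gives $\int_{\mathcal X}\zeta\le\pi^{d/2}|\mathcal X+\mathcal X|$. By Hölder's inequality,
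$$\int(\log_+\zeta)^2\,d\mu_i^k\le C\|\mu_i^k\|_q.$$
This proves the claim. Consequently,
$$\int m_i^k\,d\nu^k\to\int m_i\,d\nu\in\mathbb R.\tag{B.3}$$

**Step 3: plans with a common marginal nearly attain these minima.** Fix $M\ge1$ and $\sigma\in(0,1)$. Let $\tilde K_{i,y}$ minimize $F_{i,y}$ among probability densities supported in $B_M$. This density is even and uniformly bounded. The minimum $\tilde m_{i,M}(y)$ is uniformly bounded above and decreases to $m_i(y)$ as $M\to\infty$.

Put $G^k(y,z)=\nu^k(y)\tilde K_{i,y}(z)$. Draw $Y\sim\nu^k$ and make one Metropolis step. That is, given $Y=y$, move to $Y'=y+\ell z$ with subprobability density
$$\frac{\min\{G^k(y,z),\,G^k(y+\ell z,-z)\}}{\nu^k(y)},$$
and otherwise put $Y'=y$. The step is reversible, so $Y'\sim\nu^k$ for every $i$. Its rejection probability tends to zero, by evenness of $\tilde K_{i,y}$, the convergence $\nu^k\to\nu$ in $L^1$, and (B.2).

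Now put $Y''=(1-\sigma\ell)Y'+\sigma\ell U$, with $U$ independent and uniform on $\mathcal X$. Then $Y''\in\mathcal X$, and its law does not depend on $i$. So the laws of $(S_i^k(Y),Y'')$ form an admissible tuple. The corresponding displacement is
$$Z=(1-\sigma\ell)\frac{Y'-Y}{\ell}+\sigma(U-Y).$$
Its conditional density is at most $\sigma^{-d}/|\mathcal X|$ and is supported in a fixed ball. Along a subsequence, for $\nu$-a.e. $y$, it converges in $L^1$ to the convolution of $\tilde K_{i,y}$ with the law of $\sigma(U-y)$.

By Jensen's inequality, this convolution does not increase the regularization term of $F_{i,y}$. It increases the other term by at most $C_M\sigma$. Furthermore, for $y\in\Gamma^k$,
$$\ell^{-2}\bar g^k(y+\ell z)=\tfrac12|z|^2-\sum_i\lambda_iV_{i,y}^k(z).$$
This is uniformly bounded for bounded $z$. It tends to zero by (B.1), because $\sum_i\lambda_iA_i=I$. Bounded convergence now gives
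$$\limsup_k\ \min\mathcal J^k\le\sum_i\lambda_i\int\tilde m_{i,M}\,d\nu+C_M\sigma.$$

Let $\sigma\to0$ and then $M\to\infty$. By (B.3) and $\bar g^k\ge0$, the conditional densities $h_{i,y}^k$ of the optimal plans satisfy
$$\sum_i\lambda_i\int\big(F_{i,y}^k(h_{i,y}^k)-m_i^k(y)\big)\,d\nu^k(y)\to0.\tag{B.4}$$

**Step 4: proof of (a) and (b).** Let $\mathcal D_y^k(h,h')$ be the relative entropy of $h$ with respect to $h'$ in the entropic case. In the quadratic case, let it be $\int(h-h')^2/(2\eta_y^k)$. Optimality of $K_{i,y}^k$ gives
$$F_{i,y}^k(h)-m_i^k(y)\ge\mathcal D_y^k(h,K_{i,y}^k).$$
By (B.4), we may assume that $\mathcal D_y^k(h_{i,y}^k,K_{i,y}^k)\to0$ for $\nu$-a.e. $y$.

Next consider normalized potentials, whose plans have conditional densities $\tilde h_{i,y}^k$. Put $t_i=f_i\oplus g_i-c$, and let $H_i$ be the densities of the optimal plans. Since $\sum_i\lambda_ig_i=0$, the gap equals
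$$\sum_i\lambda_i\iint\big(R(H_i)+R^*(t_i)-t_iH_i\big)\,d\mu_i^k\,d\eta\ \ge\ \ell^2\sum_i\lambda_i\int\mathcal D_y^k(h_{i,y}^k,\tilde h_{i,y}^k)\,d\nu^k.$$
As the gap is $o(\ell^2)$, we may also assume that $\mathcal D_y^k(h_{i,y}^k,\tilde h_{i,y}^k)\to0$ for $\nu$-a.e. $y$.

In the entropic case, apply Pinsker's inequality. In the quadratic case, use that every probability density $h$ satisfies
$$\|h-K_{i,y}^k\|_1=2\int(K_{i,y}^k-h)_+\le2\,|\operatorname{supp}K_{i,y}^k|^{1/2}\,\|h-K_{i,y}^k\|_2.$$
In both cases, $h_{i,y}^k$ and $\tilde h_{i,y}^k$ converge to $K_{i,y}$ in $L^1$ for $\nu$-a.e. $y$. Integrating in $y$ proves (b).

Put $G(y,z)=\nu(y)K_{i,y}(z)$. By (b), the density of $Y+\ell Z$ differs by $o(1)$ in $L^1$ from $\int G(y-\ell z,z)\,dz$. By (B.2), the latter converges to $\nu$. This proves (a).

**Step 5: proof of (c).** For normalized entropic potentials,
$$f_i^k(x)=-\varepsilon_k\log\int e^{(g_i^k(y)-c(x,y))/\varepsilon_k}\,d\eta(y).$$
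Thus $T^k=\mathrm{id}-\nabla f_i^k$ is the conditional mean of the plan, and it takes values in $\mathcal X$. Its derivative is the conditional covariance divided by $\varepsilon_k$, which is positive definite. So $T^k$ is a diffeomorphism onto its image.

Let $\hat\nu^k=T^k_\#\mu_i^k$ and $\Phi^k=T^k\circ S_i^k$. A change of variables and (1) give
$$\hat\nu^k(\Phi^k(y))=\frac{\nu^k(y)}{\det A_i^k(y)\,\det\operatorname{Cov}(\tilde h_{i,y}^k)}.$$
For $\nu$-a.e. $y$, the density $\tilde h_{i,y}^k$ converges in $L^1$ to a Gaussian with covariance $A_i(y)^{-1}$. Restricting the formula
$$\operatorname{Cov}(h)=\tfrac12\iint(z-z')(z-z')^\top h(z)h(z')\,dz\,dz'$$
to bounded sets shows that $\liminf_k\det\operatorname{Cov}(\tilde h_{i,y}^k)\ge1/\det A_i(y)$. Together with (B.1), this gives
$$\limsup_k\hat\nu^k(\Phi^k(y))\le\nu(y).$$
Also,
$$|\Phi^k(y)-y|\le\int\min(\ell|z|,\operatorname{diam}\mathcal X)\,\tilde h_{i,y}^k(z)\,dz\to0.$$

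Fix $\sigma>0$. Choose $u\in C(\mathcal X)$ with $\|u-\nu\|_{L^1(\mathcal X)}\le\sigma$ and $\nu(\{|u-\nu|>\sigma\})\le\sigma$. For $Y\sim\nu^k$ and large $k$, with probability at least $1-2\sigma$,
$$\hat\nu^k(\Phi^k(Y))\le\nu(Y)+\sigma\le u(\Phi^k(Y))+3\sigma.$$
Since $\Phi^k(Y)$ has law $\hat\nu^k$, the set $\{\hat\nu^k>u+3\sigma\}$ has $\hat\nu^k$-mass at most $2\sigma$. Therefore
$$\tfrac12\|\hat\nu^k-\nu\|_1=\int(\hat\nu^k-\nu)_+\le3\sigma+3\sigma|\mathcal X|.$$
Letting $\sigma\to0$ proves (c). ∎
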